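\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\vl}{v_{\rm l}}
\newcommand{\vs}{v_{\rm s}}
\newcommand{\Hl}{H_{\rm l}}
\newcommand{\Hs}{H_{\rm s}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Optimal Attenuation of Heat Loss in the Two-Phase Stefan Problem\\ with a Thick Liquid Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how narrow a band any causal, heating-only controller can asymptotically guarantee for the interface of the one-dimensional two-phase Stefan problem, when the heat loss at the solid boundary is only known to lie in $[D,D+\ep]$. We assume that, at the setpoint, heat diffuses across the solid faster than across the liquid, with a ratio $\sigma^2<1$ of diffusion times, and that the initial energy is positive and at most that of the setpoint at rest. For $D=0$ we find the optimal width exactly, for every $\ep$. It is linear in $\ep$ to first order, and the known energy-shaping feedback approaches it as the gain tends to infinity. For fixed $D>0$ and $\ep\to0$, the optimal width is $\ep^{\nu}$ up to logarithmic factors, where $\nu=1/(1-\theta)>1$ and $\int_0^\theta(2\tan\frac{\pi r}{2})^{-1/2}\dd r=\sigma$. The upper bound is achieved by an explicit model-based law that uses the past heat loss. Both results concern the nonlinear free boundary problem, and the lower bounds need no upper limit on the heat input.
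\end{abstract}

\section{Introduction}

In casting, crystal growth, and additive manufacturing, a melting front has to be kept in place while the surroundings draw heat at an unpredictable rate. The standard model of such a front is the two-phase Stefan problem \cite{Gupta}, in which two heat equations are coupled through an ODE for their common boundary. A heater on the liquid side reaches the front only by diffusion, and it cannot take back heat that it has supplied.

Control designs for the Stefan PDE include motion planning \cite{Dunbar}, enthalpy-based feedback \cite{Petrus}, and backstepping \cite{KDK}. For the two-phase problem, \cite{KK2} proved exponential stability under an energy-shaping law, which makes the heat input proportional to the energy deficit. A feedforward term was combined with such a law for trajectory tracking in \cite{KKtrack}.

The effect of an unknown heat loss was studied by Koga, Karafyllis, and Krstic \cite{KKK}; see also \cite{KKKj}. They gave input-to-state stability (ISS) estimates with a linear gain for the energy-shaping law, assuming that the total lost heat is finite. Safety under heat loss was addressed in \cite{KKsafe}. These results are guarantees for particular controllers. They do not say how much of the error is unavoidable, or whether the best gain is linear at all.

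For the linear heat equation, \cite{BZ} bounded from above the cost of approximately tracking a flux at the unactuated end. The sharp H\"older estimate for the related sideways problem, with data given for all future times, is classical \cite{KV}. We are not aware of a published lower bound on the effect of heat loss on the Stefan interface that is valid for all controllers.

The present paper determines the narrowest band in which a causal heater can hold the interface against all losses between $D$ and $D+\ep$, with no bound on the total loss. We treat setpoints at which the liquid has the longer diffusion time, and initial energies between zero and that of the setpoint at rest. The answer depends on whether the loss can vanish. If $D=0$, Theorem \ref{thm1} gives the optimal band exactly, as well as the exact band of the law of \cite{KK2,KKK} for every gain above an explicit threshold. That law turns out to be optimal in the high-gain limit. If $D>0$, Theorem \ref{thm2} shows that a linear gain is no longer optimal. As $\ep\to0$, the best width is $\ep^\nu$ up to logarithms, with an exponent $\nu>1$ that depends only on the ratio of the two diffusion times.

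The first theorem is proved by folding the solid onto the liquid and applying a maximum principle to an integrated temperature, in the spirit of mass comparison for nonlinear diffusion \cite{Vazquez}. Both bounds in the second theorem come from one explicit analytic weight in the Laplace domain. Weights of prescribed modulus are a familiar tool for feedback limitations \cite{FL} and for the cost of controlling the heat equation \cite{Miller}.

Section \ref{model} formulates the problem, and Section \ref{open} proves two open-loop estimates. Sections \ref{sec:zero} and \ref{sec:pos} treat $D=0$ and $D>0$, respectively. Section \ref{numerics} evaluates the formulas, and Section \ref{conclusion} concludes.

\section{Description of the Physical Process}\label{model}

We use the two-phase model of \cite[Section 5]{KKK}. A slab of length $L$ is liquid on the left of the interface and solid on the right. The heat flux $q_{\rm c}\ge0$ enters at the left end, and the flux $q_{\rm f}\ge0$ leaves at the right end. For $i={\rm l},{\rm s}$, let $T_i$, $k_i$, $\alpha_i$ be the temperature, conductivity, and diffusivity of each phase. Let $T_{\rm m}$ be the melting temperature, $\gamma$ the latent heat per unit volume, and $s_{\rm r}\in(0,L)$ the setpoint. Measure length in units of $s_{\rm r}$ and time in units of $s_{\rm r}^2/\alpha_{\rm l}$, and put
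\[
u=\frac{k_i(T_i-T_{\rm m})}{\gamma\alpha_{\rm l}},\qquad
(q,d)=\frac{s_{\rm r}}{\gamma\alpha_{\rm l}}(q_{\rm c},q_{\rm f}),\qquad
\Lambda=\frac{L}{s_{\rm r}},\qquad a=\sqrt{\frac{\alpha_{\rm l}}{\alpha_{\rm s}}}.
\]
The setpoint becomes $1$, and the system reads
\begin{align}
&u_t=u_{xx}\quad(0<x<s(t)),\qquad a^2u_t=u_{xx}\quad(s(t)<x<\Lambda),\label{pde}\\
&-u_x(0,t)=q(t),\qquad -u_x(\Lambda,t)=d(t),\qquad u(s(t),t)=0,\label{bc}\\
&\dot s=\vl-\vs,\qquad \vl:=-u_x(s^-,t),\quad \vs:=-u_x(s^+,t).\label{ode}
\end{align}
All inputs $q,d$ are nonnegative and piecewise continuous. Define the enthalpy, the stored heats, and the energy by
\[
h=\mathbf 1_{x<s}+u^+-a^2u^-,\quad \Hl=\int_0^su\dd x,\quad \Hs=-a^2\int_s^\Lambda u\dd x,\quad E=\int_0^\Lambda h\dd x=s+\Hl-\Hs,
\]
where $u^\pm=\max\{\pm u,0\}$. Then
\begin{equation}\label{balance}
\dot H_{\rm l}=q-\vl,\qquad \dot H_{\rm s}=d-\vs,\qquad \dot E=q-d .
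\end{equation}
We fix an initial state $(u_0,s_0)$ and impose the following conditions.

\begin{assum}\label{A1}
$0<s_0<\Lambda$, $u_0(s_0)=0$, and $u_0$ is $C^1$ and nonnegative on $[0,s_0]$, and $C^1$ and nonpositive on $[s_0,\Lambda]$.
\end{assum}
\begin{assum}\label{A2}
$0<E(0)\le1$.
\end{assum}
\begin{assum}\label{A3}
The liquid layer is thick, in the sense that
\[
\sigma:=a(\Lambda-1)=\frac{(L-s_{\rm r})/\sqrt{\alpha_{\rm s}}}{s_{\rm r}/\sqrt{\alpha_{\rm l}}}<1 .
\]
\end{assum}

The first two correspond to the conditions on the initial data and the setpoint in \cite{KKK}. As in \cite{KKK,KK2}, we rely on the classical well-posedness theory \cite{CP}.

\begin{lem}\label{wp}
Under Assumption \ref{A1}, the system \eqref{pde}--\eqref{ode} has a unique classical solution, which continues as long as $s$ stays away from $0$ and $\Lambda$. It satisfies $u\ge0$ in the liquid and $u\le0$ in the solid, so that $\vl,\vs\ge0$.
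\end{lem}

For $t>0$, flattening the interface and applying the $L^p$ and Schauder estimates \cite{LSU} shows that $u$ is $C^{2,1}$ up to the interface from either side. The maximum principle gives
\begin{equation}\label{barrier}
-\max\{\|u_0'\|_\infty,\sup d\}\,x\le u\le\max\{\|u_0'\|_\infty,\sup q\}\,(\Lambda-x).
\end{equation}

\begin{remark}\label{global}
For bounded inputs, \eqref{barrier} implies that $\Hl\to0$ when $s\to0$ and that $\Hs\to0$ when $s\to\Lambda$. Hence the solution continues as long as $E$ stays in a compact subset of $(0,\Lambda)$.
\end{remark}

For $q=d=D$, the steady state with interface at $b$ is $u=D(b-x)$. Its energy is $b+D\tau(b)$, where
\begin{equation}\label{tau}
\tau(b)=\tfrac12\big(b^2-a^2(\Lambda-b)^2\big).
\end{equation}
The function $\tau$ is increasing on $[0,\Lambda]$ and vanishes at $s_*=a\Lambda/(1+a)$. Assumption \ref{A3} says that $s_*<1$.

\begin{defn}\label{def}
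Let $\mathcal D(D,\ep)$ be the set of losses with $D\le d(t)\le D+\ep$ for all $t\geq0$. A \emph{controller} is a map $d\mapsto q\ge0$ such that losses that agree on an interval $[0,t)$ produce inputs that agree on $[0,t)$. It \emph{holds the band} $[s_-,s_+]\subset[0,\Lambda]$ if, for every $d\in\mathcal D(D,\ep)$, the solution is global and
\[
s_-\le\liminf_{t\to\infty}s(t)\le\limsup_{t\to\infty}s(t)\le s_+ .
\]
The \emph{optimal gain} $G(D,\ep)$ is the infimum of $s_+-s_-$ over all bands that contain the setpoint and are held by some controller.
\end{defn}

This definition covers state feedback, output feedback, and feedforward of the measured loss, whether static or dynamic. In particular, it covers the energy-shaping law of \cite{KK2,KKK},
\begin{equation}\label{law}
q(t)=c\,(1-E(t)),\qquad c>0 .
\end{equation}
Below, $C$ denotes positive constants that depend only on $a$, $\Lambda$, $D$, and the initial state, unless stated otherwise.

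\section{Open-Loop Analysis}\label{open}

The first estimate says that heat stored in the liquid must reach the interface, whatever the heater does afterwards.

\begin{lem}\label{stored}
There is a function $\kappa(r)>0$, with $\kappa(r)\to1$ as $r\to\infty$, such that every global solution satisfies
\begin{equation}\label{release}
s(t_0+r)\ge s(t_0)+\kappa(r)\Hl(t_0)-\Hs(t_0)-\int_{t_0}^{t_0+r}d\dd t
\end{equation}
for all $t_0\ge0$ and $r>0$. If $d\le\bar d$, then
\begin{equation}\label{apriori}
\Hl(t_0)+\Hs(t_0)+\int_{t_0}^{t_0+1}(q+\vl+\vs)\dd t\le C,
\end{equation}
where $C$ also depends on $\bar d$, but not on $t_0$ or $q$.
\end{lem}
\begin{proof}
Let $\psi_r=\psi_{xx}$ on $(0,\Lambda)$, with $\psi_x(0,r)=0$, $\psi(\Lambda,r)=1$, and $\psi(x,0)=0$. Then $0\le\psi\le1$, and $\kappa(r):=\min_x\psi(x,r)$ is positive and tends to $1$. Integration by parts gives
\[
\frac{\rm d}{{\rm d}t}\int_0^{s}u(x,t)\psi(x,t_0+r-t)\dd x=q\,\psi|_{x=0}-\vl\,\psi|_{x=s}\ge-\vl .
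\]
Hence $\int_{t_0}^{t_0+r}\vl\ge\kappa(r)\Hl(t_0)$. By \eqref{balance}, $\int_{t_0}^{t_0+r}\vs\le\Hs(t_0)+\int_{t_0}^{t_0+r}d$. With \eqref{ode}, these two inequalities give \eqref{release}.

Next, \eqref{barrier} bounds $\Hs$, and \eqref{release} with $r=1$ then bounds $\Hl$. The integrals of $\vs$, $\vl$, and $q$ are bounded in this order by \eqref{balance}, \eqref{ode}, and \eqref{balance}.
\end{proof}

The second estimate compares a solution with an approximate one. We call $(u^*,s^*)$ a \emph{solution with defect $m$} if it has the signs and regularity stated in Section \ref{model}, satisfies \eqref{pde}--\eqref{bc} with inputs $(q^*,d)$, and obeys $\dot s^*=\vl^*-\vs^*-m$. Its energy then satisfies $\dot E^*=q^*-d-m$. The proof below combines the classical $H^{-1}$ and $L^1$ contraction arguments \cite{Brezis,Vazquez}.

\begin{lem}\label{incr}
Let $(u,s)$ be a solution and $(u^*,s^*)$ a solution with defect $m$, for the same $d$ and with $q-q^*$ smooth. Put
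\[
Y=\|h-h^*\|_{L^1},\qquad \beta=|E-E^*|+|q-q^*|+|m| .
\]
There are $C>0$ and $\lambda\in(0,1)$, depending only on $a$ and $\Lambda$, such that, as long as both exist,
\begin{equation}\label{increst}
|s(t)-s^*(t)|^2\le Y(t)^2\le Ce^{-2\lambda t}Y(0)^2+C\int_0^te^{-2\lambda(t-r)}\beta(r)^2\dd r .
\end{equation}
\end{lem}
\begin{proof}
Let $U=u-u^*$, $w=h-h^*$, and $\mu=E-E^*$. Write $w=B+\mathbf 1_{x<s}-\mathbf 1_{x<s^*}$. Then $B$ is $U$ times a factor between $1$ and $a^2$. Also, $(s-s^*)U\ge0$ between the two interfaces. Therefore
\begin{equation}\label{coerc}
\int_0^\Lambda wU\dd x\ge\min\{1,a^2\}\|U\|_2^2,\qquad
Y=|s-s^*|+\|B\|_1\le|\mu|+2\|B\|_1\le\beta+C\|U\|_2 .
\end{equation}
In the sense of distributions,
\begin{equation}\label{weq}
w_t=B_t+\dot s\,\delta_s-\dot s^*\delta_{s^*}=U_{xx}+m\,\delta_{s^*},\qquad -U_x(0,t)=q-q^*,\quad U_x(\Lambda,t)=0 .
\end{equation}
For $t>0$, $U$ is smooth near both ends, so $B_t$ is locally bounded.

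Let $\varsigma=\operatorname{sgn}(s-s^*)$ and $\eta>0$, and test \eqref{weq} with the function $\chi$ obtained by truncating $\varsigma+U/\eta$ to $[-1,1]$. We have $\chi=\varsigma$ at both interfaces, and $U_x\chi_x\ge0$. Thus
\[
\int_0^\Lambda B_t\chi\dd x+\varsigma(\dot s-\dot s^*)\le|q-q^*|+|m| .
\]
Letting $\eta\to0$, and using $B_t=0$ a.e.\ on $\{B=0\}$, we obtain $\dot Y\le\beta$ a.e.

Next let $W(x,t)=\int_0^xw\dd y-x\mu/\Lambda$. It vanishes at both ends, $|W|\le2Y$, and $|W_t-U_x|\le2\beta$ by \eqref{weq}. Hence
\[
\frac12\frac{\rm d}{{\rm d}t}\|W\|_2^2\le-\int_0^\Lambda wU\dd x+\frac\mu\Lambda\int_0^\Lambda U\dd x+4\Lambda Y\beta .
\]
The functional $V=\|W\|_2^2+Y^2$ satisfies $Y^2\le V\le(1+4\Lambda)Y^2$. By \eqref{coerc} and Young's inequality,
\[
\dot V\le-\min\{1,a^2\}\|U\|_2^2+C\beta^2\le-2\lambda V+C\beta^2
\]
for a small $\lambda>0$. Integration gives \eqref{increst}.
\end{proof}

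\section{Optimal Gain for Heat Loss That May Vanish}\label{sec:zero}

\begin{thm}\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, let $D=0$, and let $\ep>0$ be arbitrary.
\begin{itemize}
\item[(i)] Every band $[s_-,s_+]$ held by a controller satisfies $s_+-s_-\ge\ep\,\tau(s_-)$.
\item[(ii)] If $c>\ep/(1-s_*)$, the smallest band held by the law \eqref{law} is $[s_c,1]$, where $s_c\in(s_*,1)$ is the unique root of
\begin{equation}\label{sc}
s_c+\ep\big(\tau(s_c)+1/c\big)=1 .
\end{equation}
\end{itemize}
Consequently, $G(0,\ep)$ is the unique root in $(0,1-s_*)$ of
\begin{equation}\label{G0}
G=\ep\,\tau(1-G).
\end{equation}
It is approached by \eqref{law} as $c\to\infty$, and $G(0,\ep)=\frac12(1-\sigma^2)\ep+O(\ep^2)$ as $\ep\to0$.
\end{thm}

The next four subsections contain the proof.

\subsection{Lower bound for all controllers}

Let a controller hold $[s_-,s_+]$. We may assume $s_->s_*$, since otherwise (i) is trivial. Consider the solution for $d\equiv\ep$. For any $t_0$, the loss $\ep\mathbf 1_{[0,t_0)}$ produces the same state at time $t_0$, and for that loss \eqref{release} gives $\liminf s\ge E(t_0)$. Hence the solution for $d\equiv\ep$ satisfies
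\begin{equation}\label{Ecap}
E(t)\le s_+,\qquad\forall t\ge0 .
\end{equation}
Fix $b\in(0,s_-)$. For large $t$ we have $s>b$, and integration by parts yields
\begin{align*}
\frac{\rm d}{{\rm d}t}\int_0^b\frac{b^2-x^2}{2}\,u\dd x&=\frac{b^2}{2}q+b\,u(b,t)-\int_0^bu\dd x\ge\frac{b^2}{2}q-\Hl,\\
\frac{\rm d}{{\rm d}t}\int_s^\Lambda\frac{(\Lambda-b)^2-(\Lambda-x)^2}{2}\,a^2|u|\dd x&\le\frac{(\Lambda-b)^2}{2}\ep-\frac{\Hs}{a^2}.
\end{align*}
By \eqref{apriori}, both integrals on the left are bounded. So is $E$, and hence the time average of $q$ tends to $\ep$. It follows that the time average of $\Hl$ is at least $\ep b^2/2-o(1)$, while that of $\Hs$ is at most $\ep a^2(\Lambda-b)^2/2+o(1)$. Averaging \eqref{Ecap} gives $s_+\ge b+\ep\tau(b)$. Letting $b\uparrow s_-$ proves (i).

\subsection{Analysis of closed-loop system}

As observed in \cite{KKK}, the law \eqref{law} is equivalent to the open-loop input defined by
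\begin{equation}\label{qode}
\dot q=c(d-q),\qquad q(0)=c(1-E(0))\ge0 .
\end{equation}
Thus $q\ge0$ and $\min\{E(0),1-\ep/c\}\le E\le1$, so the solution is global by Remark \ref{global}. For two closed-loop solutions with the same $d$, the differences of the energies and of the inputs are multiples of $e^{-ct}$. By Lemma \ref{incr}, the distance between their interfaces tends to zero.

The closed loop has a steady state with $s=1$ for $d\equiv0$, and one with $s=s_c$ for $d\equiv\ep$. Hence every band that it holds contains $[s_c,1]$. To finish (ii), it suffices to show that the solution starting from rest, $(u_0,s_0)=(0,1)$, stays in $[s_c,1]$ for every $d\in\mathcal D(0,\ep)$. For this solution, $0\le q\le\ep$.

\begin{lem}\label{flux}
The closed-loop solution starting from rest satisfies $-u_x\le\ep$ in both phases.
\end{lem}
\begin{proof}
In each phase, $\phi=-u_x$ is a bounded solution of the heat equation on bounded time intervals. It vanishes initially and is at most $\ep$ at the outer ends. Differentiating $u(s(t),t)=0$ gives
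\[
\phi_x(s^-,t)=-\dot s\,\vl,\qquad \phi_x(s^+,t)=-a^2\dot s\,\vs .
\]
Suppose that, on some bounded time interval, the supremum of $\phi$ over both phases exceeds $\ep$. By the strong maximum principle it is attained at the interface at some $t>0$, and at no interior point. If it equals $\vl(t)$, then $\dot s\ge0$ and $\phi_x(s^-,t)\le0$. If it equals $\vs(t)$, then $\dot s\le0$ and $\phi_x(s^+,t)\ge0$. Both cases contradict Hopf's lemma.
\end{proof}

\subsection{Folding transformation}

Let $\ell(t)=a(\Lambda-s(t))$. While $s>s_*$ we have $\ell<s$, and we can define
\begin{equation}\label{fold}
Z(y,t)=\frac{q(t)}{c}+\int_0^yu(x,t)\dd x+a^2\int_{\Lambda-y/a}^\Lambda u(x,t)\dd x,\qquad0\le y\le\ell(t).
\end{equation}
By \eqref{qode}, the boundary fluxes cancel in $Z_t$. For the solution starting from rest, we obtain
\begin{equation}\label{Zsys}
Z_t=Z_{yy},\qquad 0\le Z(0,t)\le\ep/c,\qquad Z_y(\ell,t)=u(\ell,t)\ge0,\qquad Z(y,0)=0 .
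\end{equation}
The law \eqref{law} becomes
\begin{equation}\label{Zen}
1=s+Z(\ell,t)+\int_\ell^su\dd x .
\end{equation}
Lemma \ref{flux} gives $-uu_x/\ep\le u\le\ep(s-x)$ in the liquid. Therefore
\begin{equation}\label{strip}
\frac{u(\ell,t)^2}{2\ep}\le\int_\ell^su\dd x\le\frac{\ep(s-\ell)^2}{2}.
\end{equation}

\begin{lem}\label{band}
The closed-loop solution starting from rest satisfies $s_c\le s(t)\le1$ for all $t\geq0$.
\end{lem}
\begin{proof}
Take $\ep'\in(\ep,c(1-s_*))$, and let $b\in(s_*,1)$ be the root of \eqref{sc} with $\ep'$ in place of $\ep$. Put $\Delta=b-a(\Lambda-b)>0$, and define
\[
\bar Z(y)=\ep'(1/c+\Delta y),\qquad P(s)=s+\bar Z\big(a(\Lambda-s)\big)+\ep'\Delta^2/2 .
\]
Since $\Delta a(\Lambda-b)+\Delta^2/2=\tau(b)$, we have $P(b)=1$. Moreover, $P$ is affine and $P(\Lambda)>\Lambda>1$. Hence $P\ge1$ on $[b,\Lambda]$.

Suppose that $s$ first reaches $b$ at a time $t_1$. We claim that $Z\le\bar Z$ up to time $t_1$. Otherwise, by \eqref{Zsys}, $Z-\bar Z$ attains a positive maximum at a point $(\ell(t),t)$ with $t\le t_1$. There $u(\ell,t)=Z_y\ge\ep'\Delta$, so $\int_\ell^su\ge\ep'\Delta^2/2$ by \eqref{strip}. Then \eqref{Zen} gives $1>P(s(t))\ge1$, which proves the claim.

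At time $t_1$, the claim together with \eqref{Zen} and \eqref{strip} gives
\[
1\le b+\bar Z\big(a(\Lambda-b)\big)+\ep\Delta^2/2<P(b)=1 .
\]
So no such $t_1$ exists. Letting $\ep'\downarrow\ep$ yields $s\ge s_c$.

Finally, $Z\ge0$. Otherwise $Z+\eta y$, for a small $\eta>0$, would attain a negative minimum over a bounded time interval at $y=\ell(t)$, where its $y$-derivative is positive. Now \eqref{Zen} gives $s\le1$.
\end{proof}

This proves (ii).

\subsection{Optimal gain}

Let $g$ be the root of \eqref{G0}. Since $s_c\to1-g$ as $c\to\infty$, part (ii) gives $G(0,\ep)\le g$. Conversely, let a band containing $1$ be held. If $s_-\le1-g$, its width is at least $g$. If $s_->1-g$, then by (i) its width is at least $\ep\tau(s_-)>\ep\tau(1-g)=g$. The expansion in $\ep$ follows from $\tau(1)=(1-\sigma^2)/2$. Theorem \ref{thm1} is proved. \qed

\section{Optimal Gain for Persistent Heat Loss}\label{sec:pos}

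When $D>0$, the heater can remove surplus energy by dropping below $D$, and the obstruction \eqref{Ecap} disappears. Define $\theta\in(0,1)$ and $\nu>1$ by
\begin{equation}\label{theta}
\int_0^\theta\frac{{\rm d}r}{\sqrt{2\tan(\pi r/2)}}=\sigma,\qquad \nu=\frac1{1-\theta}.
\end{equation}
Let $h_b$ and $E_b=b+D\tau(b)$ be the enthalpy and the energy of the steady state with interface at $b$.

\begin{thm}\label{thm2}
Let Assumptions \ref{A1}--\ref{A3} hold, and fix $D>0$. For all sufficiently small $\ep>0$,
\begin{equation}\label{main}
\Big(\frac{\ep}{\ln^7(1/\ep)}\Big)^{\nu}\le G(D,\ep)\le\big(\ep\ln^4(1/\ep)\big)^{\nu}.
\end{equation}
Moreover, there are a control law independent of $\ep$ and constants $C,\lambda,\eta_0>0$ with the following property. For every initial state satisfying Assumption \ref{A1} and $\|h(0)-h_1\|_{L^1}\le\eta_0$, every $\ep\le\eta_0$, and every $d\in\mathcal D(D,\ep)$, the solution is global, $0\le q\le2D$, and
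\begin{equation}\label{iss}
|s(t)-1|\le Ce^{-\lambda t}\|h(0)-h_1\|_{L^1}+C\ep^\nu\ln^{4\nu-2}(1/\ep),\qquad\forall t\ge0 .
\end{equation}
Assumption \ref{A2} is not required for \eqref{iss}.
\end{thm}

We first construct the weight that is used for both bounds.

\subsection{Weight function}

On the sector $\Sigma=\{z=x+iy:|y|\le x\}$, let
\begin{equation}\label{F}
F(z)=\frac8\pi\int_0^z\frac{z-\zeta}{\zeta^4+4}\dd\zeta,\qquad\text{so that}\qquad F''(z)=\frac{8}{\pi(z^4+4)},
\end{equation}
where the path runs through the interior of $\Sigma$. The function $F$ is holomorphic in the interior, and it extends to an even holomorphic function on $|z|<\sqrt2$. It is continuous on $\Sigma$, because $F'$ has only logarithmic singularities at $1\pm i$.

\begin{lem}\label{Flem}
The following statements hold.
\begin{itemize}
\item[(a)] $F(z)-z$ is bounded on $\Sigma$, and $\Re F(x(1\pm i))=(x-1)^+$ for $x\ge0$.
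\item[(b)] $F'$ increases from $0$ to $1$ on $(0,\infty)$. At the point $z_*>0$ where $F'(z_*)=\sigma$, we have $\sigma z_*-F(z_*)=\theta$.
\item[(c)] $\Re F(z_*+iy)$ is strictly decreasing in $|y|\in[0,z_*]$.
\end{itemize}
\end{lem}
\begin{proof}
Since $\int_0^\infty(r^4+4)^{-1}\dd r=\pi/8$, we have $F'(z)=1+O(|z|^{-3})$ at infinity in $\Sigma$. This gives the first assertions of (a) and (b). The second derivative of $x\mapsto F(x(1\pm i))$ is purely imaginary, so the real part is affine on $[0,1]$ and on $[1,\infty)$. It has zero value and slope at $0$, and slope $1$ at infinity. This proves (a).

Next,
\[
\sigma z_*-F(z_*)=\int_0^{z_*}\zeta F''(\zeta)\dd\zeta=\frac2\pi\arctan\frac{z_*^2}{2}.
\]
Substituting $r=\frac2\pi\arctan(\zeta^2/2)$ in $\sigma=\int_0^{z_*}F''(\zeta)\dd\zeta$ shows that this number solves \eqref{theta}. This proves (b).

For $z=|z|e^{i\varphi}$ with $0<\varphi<\pi/4$,
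\[
\Im F'(z)=\frac8\pi\int_0^{|z|}\frac{4\sin\varphi-r^4\sin3\varphi}{|r^4e^{4i\varphi}+4|^2}\dd r .
\]
The integrand changes sign once, from positive to negative, and its integral over $(0,\infty)$ is zero. Hence $\partial_y\Re F=-\Im F'<0$ there, and (c) follows by symmetry.
\end{proof}

\subsection{Lower bound for all controllers}

We use the global relation of the heat equation \cite{Fokas}, which is exact on a moving domain.

\begin{lem}\label{two}
If $\ep\le1$ and $G(D,\ep)<\delta$, there is a function $Q$, holomorphic with $|Q|\le C$ on $\Re p\ge1$, such that
\begin{equation}\label{match}
\left|\frac{Q(p)}{\cosh\sqrt p}-\frac{\ep}{p\cosh(\sigma\sqrt p)}\right|\le C|p|\,\delta\qquad\text{for }\Re p=1,\ |p|\le\delta^{-2}.
\end{equation}
\end{lem}
\begin{proof}
Take a controller that holds a band of width less than $\delta$ containing $1$. There are a loss $d^0\in\mathcal D(D,\ep)$ and a time $t_0$ such that every loss in $\mathcal D(D,\ep)$ that agrees with $d^0$ on $[0,t_0)$ gives $|s-1|\le\delta$ on $[t_0,\infty)$. Indeed, otherwise every initial piece of a loss could be continued until one time unit after a further time at which $|s-1|>\delta$. By causality, repeating this would produce one loss with $\limsup|s-1|\ge\delta$.

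Continue $d^0$ after $t_0$ in two ways, by $D+\ep$ and by $D$, and reset the clock to $t_0$. The two solutions have the same state at time $0$, and both satisfy $|s-1|\le\delta$. By \eqref{apriori}, the Laplace transforms of their nonnegative functions $q,\vl,\vs$ are at most $C$ at $p=1$, hence bounded by $C$ on $\Re p\ge1$.

Put $\xi=\sqrt p$, and let
\[
I_{\rm l}=\int_0^su\cosh(\xi x)\dd x,\qquad I_{\rm s}=a^2\int_s^\Lambda u\cosh\big(a\xi(\Lambda-x)\big)\dd x .
\]
Then $\dot I_{\rm l}=pI_{\rm l}+q-\vl\cosh(\xi s)$ and $\dot I_{\rm s}=pI_{\rm s}-d+\vs\cosh(a\xi(\Lambda-s))$. Both $I_{\rm l}$ and $I_{\rm s}$ are bounded in time, so
\begin{align*}
\int_0^\infty e^{-pt}\vl\cosh(\xi s)\dd t&=\hat q(p)+I_{\rm l}(0),\\
\int_0^\infty e^{-pt}\vs\cosh\big(a\xi(\Lambda-s)\big)\dd t&=\hat d(p)-I_{\rm s}(0).
\end{align*}
Let $\Re p=1$ and $|\xi|\delta\le1$. Since $\Re\xi\ge1$, the addition formula shows that $\cosh(\xi s)/\cosh\xi$ and $\cosh(a\xi(\Lambda-s))/\cosh(\sigma\xi)$ are $1+O(|\xi|\delta)$. Also, $\hat v_{\rm l}-\hat v_{\rm s}=\int_0^\infty e^{-pt}\dot s\dd t=O(|p|\delta)$ by an integration by parts. Therefore
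\[
\frac{\hat q+I_{\rm l}(0)}{\cosh\xi}-\frac{\hat d-I_{\rm s}(0)}{\cosh(\sigma\xi)}=O(|p|\delta).
\]
Subtracting the relations for the two solutions removes the initial terms. This gives \eqref{match}, with $Q$ the difference of the two transforms $\hat q$.
\end{proof}

Suppose that $G(D,\ep)<\delta$ with $\delta$ small, and put $N=\ln(1/\delta)$. Parametrize $\Re p\ge1$ by $p=1+N^2z^2$, $z\in\Sigma$, and set
\[
\Theta(p)=e^{NF(z)},\qquad \Gamma=\{1+i\omega:|\omega|\le2N^2\}.
\]
The segment $\Gamma$ corresponds to the path $1-i\to0\to1+i$ in $\partial\Sigma$, so $|\Theta|=1$ on $\Gamma$. Also,
\begin{equation}\label{root}
|\sqrt p-Nz|=|\sqrt p+Nz|^{-1}\le(1+N\Re z)^{-1}.
\end{equation}
Multiply \eqref{match} by $\Theta/p^3$ and integrate over $\Gamma$. The right-hand side contributes at most $C\delta$. We estimate the two terms on the left separately.

\emph{The control term.} By \eqref{root} and Lemma \ref{Flem}(a), $Q\Theta/\cosh\sqrt p$ is bounded on $\Re p\ge1$. Its modulus is at most $Ce^{-N}$ on the part of the line $\Re p=1$ outside $\Gamma$. By Cauchy's theorem, the integral of $Q\Theta/(p^3\cosh\sqrt p)$ over the whole line vanishes. Its integral over $\Gamma$ is therefore $O(e^{-N})=O(\delta)$.

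\emph{The disturbance term.} Deform the path in the $z$-plane into
\[
\mathcal C:\quad 1-i\ \to\ z_*(1-i)\ \to\ z_*(1+i)\ \to\ 1+i .
\]
On $\mathcal C$ we have $\Re z\ge\min\{1,z_*\}$, so \eqref{root} gives
\[
\int_\Gamma\frac{\Theta\dd p}{p^4\cosh(\sigma\sqrt p)}=\frac4{N^6}\int_{\mathcal C}z^{-7}e^{N(F(z)-\sigma z)}\big(1+O(1/N)\big)\dd z .
\]
On the vertical piece, $\Re(F-\sigma z)$ has its unique maximum $-\theta$ at $z_*$, by Lemma \ref{Flem}(b),(c). On the diagonal pieces it equals $(x-1)^+-\sigma x$, which decreases as $x$ moves from $z_*$ to $1$. Since $F'(z_*)=\sigma$ and $F''(z_*)>0$, Laplace's method shows that the modulus of this expression is asymptotic to a positive constant times $N^{-13/2}e^{-\theta N}$.

Combining the estimates, we find
\[
\ep\le C\,\delta^{1-\theta}\ln^{13/2}(1/\delta).
\]
This fails for $\delta=(\ep/\ln^7(1/\ep))^\nu$ when $\ep$ is small. The lower bound in \eqref{main} follows.

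\subsection{Control design}

The \emph{pinned solution at $b$} is obtained by fixing $s^*\equiv b$ and solving the linear equations \eqref{pde}--\eqref{bc} from $u^*=D(b-x)$, with inputs $(q^*,d)$. It is a solution with defect $m=\vl^*-\vs^*$. For $b=1$, with $\xi=\sqrt p$,
\begin{equation}\label{mhat}
\hat m=\frac{\widehat{q^*-D}}{\cosh\xi}-\frac{\widehat{d-D}}{\cosh(\sigma\xi)} .
\end{equation}
Exact cancellation would require the unbounded filter $\cosh\xi/\cosh(\sigma\xi)$. We approximate it causally. For $N\ge1$, define
\begin{gather*}
f(\xi)=\frac{\sinh(\sigma\xi)}{1+\xi^2}e^{-NF(\xi/N)},\qquad J=\int_0^\infty f(r)\dd r,\qquad S=\frac1J\int_0^\xi f(\zeta)\dd\zeta,\\
K_N(p)=(1-S)\frac{\cosh\xi}{\cosh(\sigma\xi)},\qquad R_N(p)=\frac{S}{\cosh(\sigma\xi)}=\frac1{\cosh(\sigma\xi)}-\frac{K_N}{\cosh\xi}.
\end{gather*}
If $K$ is the Laplace transform of a real kernel in $L^1(0,\infty)$, we write $\|K\|_*$ for the $L^1$ norm of the kernel and $K[\cdot]$ for convolution with it.

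\begin{lem}\label{kern}
The functions $K_N$, $R_N$, and $R_N/p$ have real kernels in $L^1(0,\infty)$, and
\[
\|K_N\|_*\le CN^2e^{(1-\theta)N},\qquad \|R_N\|_*+\|R_N/p\|_*\le CN^2e^{-\theta N}.
\]
\end{lem}
\begin{proof}
Integrating $f$ over $[Nz_*,Nz_*+1]$ and using Lemma \ref{Flem}(b), we get $J^{-1}\le CN^2e^{-\theta N}$.

For fixed $N$, Lemma \ref{Flem}(a) gives $f=O\big(e^{-(1-\sigma)\Re\xi}/(1+|\xi|^2)\big)$ on $\Sigma$. Hence $1-S=J^{-1}\int_\xi^\infty f$, and it obeys a bound of the same form. The three functions are thus holomorphic on $\Re p>0$ and $O(1/|p|)$ at infinity. Since $f$ is odd, they are also holomorphic near $p=0$. They belong to the Hardy space $H^2$ and are real on the real axis. By the Paley--Wiener theorem, they have real kernels supported in $[0,\infty)$.

On the imaginary axis, $\xi=x(1\pm i)$ and $|p|=2x^2$. There Lemma \ref{Flem}(a) gives, uniformly in $N$,
\[
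|f|\le\frac{C\min\{x,1\}}{1+x^2}\min\{e^{\sigma x},e^{N-(1-\sigma)x}\}.
\]
Integrate along the diagonal from $0$ to bound $S$, and from infinity to bound $1-S$. With primes denoting ${\rm d}/{\rm d}p$, so that $S'=f/(2\xi J)$, we obtain
\[
|S|+|S'|\le\frac{Ce^{\sigma x}}{J(1+x^2)},\qquad |1-S|+|S'|\le\frac{Ce^{N-(1-\sigma)x}}{J(1+x^2)}.
\]
On $\Sigma$, $|\cosh\xi|$ is comparable to $e^{\Re\xi}$, and $\tanh(\xi)/\xi$ is bounded. Therefore
\[
|K_N|+|K_N'|\le\frac{Ce^N}{J(1+|p|)},\qquad |R_N|+|R_N'|\le\frac{C}{J(1+|p|)},\qquad p\in i\mathbb R .
\]
On the disc $|p|\le1/2$, the function $R_N$ is holomorphic and bounded by $C/J$, and it vanishes at $0$. By Cauchy's estimates, $R_N/p$ satisfies the second bound as well. Finally, the Cauchy--Schwarz inequality and Plancherel's theorem give $\|K\|_*\le C\|K(i\,\cdot)\|_{H^1(\mathbb R)}$, which completes the proof.
\end{proof}

To obtain one law for all small $\ep$, we cut the loss into amplitude layers and filter each layer with its own $N$. For $n\ge n_0$, put
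\[
d_n(t)=\min\{d(t)-D,e^{-n}\}-\min\{d(t)-D,e^{-n-1}\},\qquad N_n=\nu(n-4\ln n).
\]
Then $0\le d_n\le e^{-n}$, and Lemma \ref{kern} gives $e^{-n}\|K_{N_n}\|_*\le Cn^{-2}$. Fix $n_0$ so large that all $N_n\ge1$ and these terms sum to at most $D/2$. The control law is
\begin{align}
q^*&=D+\sum_{n\ge n_0}K_{N_n}[d_n],\label{ff}\\
q&=q^*-(E-\bar E),\qquad \bar E(t)=E_1+\int_0^t(q^*-d)\dd r .\label{newlaw}
\end{align}
It has the structure of a feedforward term plus energy feedback, as in \cite{KKtrack}. It is causal, and $|q^*-D|\le D/2$.

\subsection{Stability analysis}

Let $\ep\le e^{-n_0}$. Then $\sum d_n=d-D$, and $d_n\equiv0$ unless $n>\ln(1/\ep)-1$. By \eqref{mhat}, the pinned solution at $1$ with the input \eqref{ff} has
\[
m=-\sum_nR_{N_n}[d_n],\qquad \int_0^tm\dd r=-\sum_n(R_{N_n}/p)[d_n].
\]
Since $1+\theta\nu=\nu$, Lemma \ref{kern} yields
\begin{equation}\label{msmall}
|m(t)|+\Big|\int_0^tm\dd r\Big|\le C\sum_{n>\ln(1/\ep)-1}n^{4\nu-2}e^{-\nu n}\le C\ep^\nu\ln^{4\nu-2}(1/\ep).
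\end{equation}
Let $\mu_0=E(0)-E_1$, so that $|\mu_0|\le\|h(0)-h_1\|_{L^1}$. By \eqref{balance}, the law \eqref{newlaw} is equivalent to the open-loop input $q=q^*-\mu_0e^{-t}$. This input lies in $[0,2D]$ if $\eta_0\le D/2$. Furthermore,
\[
E-E^*=\mu_0e^{-t}+\int_0^tm\dd r .
\]
Lemma \ref{incr} and \eqref{msmall} now give \eqref{iss} on the interval of existence. For small $\eta_0$, this estimate keeps $s$ away from $0$ and $\Lambda$, so the solution is global.

It remains to steer the given initial state into the $\eta_0$-neighborhood of $h_1$. For $b\in(0,\Lambda)$, consider the law $q=d-(E-E_b)$. The pinned solution at $b$ with $q^*=d$ satisfies $D\le-u^*_x\le D+\ep$ by the maximum principle. Hence $|m|\le\ep$ and $\|h^*-h_b\|_{L^1}\le C\ep$. As long as the solution exists and $q\ge0$, Lemma \ref{incr} gives
\begin{equation}\label{stage}
\|h(t)-h_b\|_{L^1}\le C_1e^{-\lambda t}\|h(0)-h_b\|_{L^1}+C_1\ep,
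\end{equation}
with $C_1$ independent of $b$ and of the initial state.

By Assumption \ref{A2}, $E(0)=E_{b_0}$ for some $b_0\in(0,1)$. Given $\eta\le\eta_0$, choose $b_0<b_1<\dots<b_k=1$ with $\|h_{b_j}-h_{b_{j-1}}\|_{L^1}\le\eta$, and let $\ep\le\eta/(2C_1)$. Apply the law with $b=b_0,\dots,b_k$ in turn.

In the first stage $E$ is constant, so the solution continues by Remark \ref{global}. By \eqref{stage}, after a fixed time it is within $\eta$ of $h_{b_0}$. Each later stage starts within $2\eta$ of $h_{b_j}$. During that stage, $q\ge D-2\eta$ and $|s-b_j|\le(2C_1+1)\eta$. For small $\eta$ the input is therefore nonnegative and the solution continues. After a fixed time it is within $\eta$ of $h_{b_j}$.

After the last stage, reset the clock and switch to \eqref{newlaw}. By \eqref{iss}, $G(D,\ep)\le2C\ep^\nu\ln^{4\nu-2}(1/\ep)$. This implies the upper bound in \eqref{main} for small $\ep$, and Theorem \ref{thm2} is proved. \qed

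\begin{remark}
Under \eqref{law} with any constant energy target, the steady interface position depends on a constant loss with slope $-(\tau+1/c)/(1+d\tau')$. Near $s=1$, this slope stays away from zero as $c\to\infty$. Thus the energy-shaping law, which is asymptotically optimal for $D=0$, misses the optimal order for $D>0$.
\end{remark}

\begin{remark}
The classical sideways estimate \cite{KV} has $\sigma$ in the role of $\theta$, and it would suggest the exponent $1/(1-\sigma)$. The true exponent is strictly smaller. Indeed, ${\rm d}\theta/{\rm d}\sigma=z_*$ is increasing, so $\theta$ is strictly convex with $\theta(0)=0$ and $\theta(1)=1$. Hence $\theta<\sigma$.
\end{remark}

\section{Numerical Illustration}\label{numerics}

In physical units, Theorem \ref{thm1} says that for $0\le q_{\rm f}\le\bar q_{\rm f}$ and a gain $c$ above the threshold, the exact band of the energy-shaping law is $[\underline s,s_{\rm r}]$, where
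\[
s_{\rm r}-\underline s=\frac{\bar q_{\rm f}}{\gamma}\left(\frac1c+\frac{\underline s^2}{2\alpha_{\rm l}}-\frac{(L-\underline s)^2}{2\alpha_{\rm s}}\right).
\]
A better controller can remove only the term $1/c$. For equal diffusivities, \eqref{G0} reduces to
\[
G(0,\ep)=\frac{(1-\sigma^2)\,\ep}{2+2(1+\sigma)\ep}.
\]
Table \ref{tab} evaluates the formulas of both theorems; no simulation is involved. The exponent $\nu$ equals $2$ at $\sigma=\frac12+\frac1\pi\ln(1+\sqrt2)$, and it tends to infinity as $\sigma\uparrow1$.

\begin{table}[h]
\centering
\caption{Optimal slope for $D=0$ and optimal exponent for $D>0$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$z_*$ & $\sigma$ & slope $(1-\sigma^2)/2$ & $\theta$ & exponent $\nu$\\ \hline
$1/2$ & 0.317 & 0.450 & 0.079 & 1.09\\
$1$ & 0.609 & 0.315 & 0.295 & 1.42\\
$\sqrt2$ & 0.781 & 0.195 & 0.500 & 2.00\\
$2$ & 0.904 & 0.092 & 0.705 & 3.39\\ \hline
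\end{tabular}
\end{table}

\section{Conclusions}\label{conclusion}

For the two-phase Stefan problem with $\sigma<1$ and $0<E(0)\le1$, we have determined how closely a causal heater can hold the interface against an uncertain heat loss. If the loss can vanish, the heat stored in the liquid forces an error that is given exactly by \eqref{G0}, and the energy-shaping law approaches it at high gain. If the loss has a positive floor, the optimal error for small fluctuations is the power $\ep^\nu$, up to logarithmic factors that we have not optimized. The law that achieves this power uses the exact model and the past loss, which can be recovered from $d=q-\dot E$. Its robustness to measurement noise and parameter errors is not addressed here.

\begin{thebibliography}{99}

\bibitem{BZ} J. A. B\'arcena-Petisco and E. Zuazua, ``Tracking controllability for the heat equation,'' arXiv:2310.00314.

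\bibitem{Brezis} H. Br\'ezis, ``Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations,'' in {\em Contributions to Nonlinear Functional Analysis}, pp. 101--156, Academic Press, 1971.

\bibitem{CP} J. R. Cannon and M. Primicerio, ``A two phase Stefan problem with flux boundary conditions,'' {\em Annali di Matematica Pura ed Applicata}, vol. 88, pp. 193--205, 1971.

\bibitem{Dunbar} W. B. Dunbar, N. Petit, P. Rouchon, and P. Martin, ``Motion planning for a nonlinear Stefan problem,'' {\em ESAIM: Control, Optimisation and Calculus of Variations}, vol. 9, pp. 275--296, 2003.

\bibitem{Fokas} A. S. Fokas, {\em A Unified Approach to Boundary Value Problems}. SIAM, 2008.

\bibitem{FL} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' {\em IEEE Transactions on Automatic Control}, vol. 30, pp. 555--565, 1985.

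\bibitem{Gupta} S. Gupta, {\em The Classical Stefan Problem: Basic Concepts, Modelling and Analysis}. North-Holland, 2003.

\bibitem{KV} P. Knabner and S. Vessella, ``The optimal stability estimate for some ill-posed Cauchy problems for a parabolic equation,'' {\em Mathematical Methods in the Applied Sciences}, vol. 10, pp. 575--583, 1988.

\bibitem{KDK} S. Koga, M. Diagne, and M. Krstic, ``Control and state estimation of the one-phase Stefan problem via backstepping design,'' {\em IEEE Transactions on Automatic Control}, vol. 64, pp. 510--525, 2019.

\bibitem{KKK} S. Koga, I. Karafyllis, and M. Krstic, ``Input-to-state stability for the control of Stefan problem with respect to heat loss,'' arXiv:1903.01447, 2019.

\bibitem{KKKj} S. Koga, I. Karafyllis, and M. Krstic, ``Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design,'' {\em Automatica}, vol. 127, 109538, 2021.

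\bibitem{KK2} S. Koga and M. Krstic, ``Single-boundary control of the two-phase Stefan system,'' arXiv:1905.12735, 2019.

\bibitem{KKsafe} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' arXiv:2111.01187, 2021.

\bibitem{KKtrack} S. Koga and M. Krstic, ``Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics,'' arXiv:2605.25084, 2026.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, {\em Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{Miller} L. Miller, ``Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time,'' {\em Journal of Differential Equations}, vol. 204, pp. 202--226, 2004.

\bibitem{Petrus} B. Petrus, J. Bentsman, and B. G. Thomas, ``Enthalpy-based feedback control algorithms for the Stefan problem,'' in {\em 51st IEEE Conference on Decision and Control}, pp. 7037--7042, 2012.

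\bibitem{Vazquez} J. L. V\'azquez, {\em The Porous Medium Equation: Mathematical Theory}. Oxford University Press, 2007.

\end{thebibliography}

\end{document}
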